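\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of the Huang--Ramamoorthy achievable region for
the double unicast problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two unicast sessions, $s_1-t_1$ and $s_2-t_2$, share a directed acyclic
network with unit capacity edges. Huang and Ramamoorthy obtained an
achievable rate region for this problem from minimum cut values. Their
proof starts with a multicast code over a large field, modifies the
source encoders in stages, and treats low and high interference
separately. We prove all of their regions by one short argument that
uses only Menger's theorem and elementary linear algebra. Each terminal
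is given as many independent equations as its own rate plus an upper
bound on the rank of its interference, and a dimension count then shows
that it can decode. The argument works over every finite field. In
particular, forwarding and XOR achieve the integer points of the
regions, and timesharing gives their convex hull.
\end{abstract}

\section{Introduction}

Minimum cuts determine the rates at which a network can multicast, and
linear codes attain these rates \cite{acly,km,jaggi}. With several
unicast sessions, each terminal wants only one of the messages and the
others act as interference. Even the case of two sessions is as hard as
the general multiple unicast problem \cite{kamath}, so inner bounds that
can be read off from a few cut values are of interest.

Erez and Feder \cite{ef} gave one such bound, using interference
nulling. Huang and Ramamoorthy \cite{hr} gave another, which is the
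subject of this paper. It is the convex hull of several polygons, which
they reach from the multicast region by raising one rate and then
trading one rate against the other. Xu et al.\ \cite{xu12,xu14} later
obtained a larger region, containing those of \cite{ef} and \cite{hr},
by viewing a randomly coded network as a deterministic interference
channel and applying rate splitting.

Here we derive the regions of \cite{hr} by building the code directly at
the desired rates $(R_1,R_2)$. Let $k_{2-1}$ be the minimum cut from
$s_2$ to $t_1$. Under any linear code, the interference at $t_1$ has
rank at most $\min(R_2,k_{2-1})$. Hence $t_1$ can decode as soon as it
receives $R_1+\min(R_2,k_{2-1})$ independent equations, \emph{whatever
these equations are}. The same is true of $t_2$ with the indices
exchanged. It remains only to deliver enough independent equations to
two terminals, and this can be done edge by edge.

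The edge by edge step is the two-terminal case of the multicast
construction of Jaggi et al.\ \cite{jaggi}, and is proved in full below.
The expression with the minimum is the network analogue of the ``min
form'' of the random coding region for interference channels, given by
Bandemer, El Gamal and Kim \cite[Remark 2]{bek}. Our contribution is the
observation that these two ideas together replace the whole derivation
in \cite{hr}.

Section \ref{sec:model} fixes the notation. Section \ref{sec:region}
proves one achievability theorem and reads off the regions of \cite{hr}.
Section \ref{sec:comparison} compares the argument with the earlier
proofs.

\section{System Model}
\label{sec:model}

The network is a finite directed acyclic graph $G$, possibly with
parallel edges. It has sources $s_1,s_2$ without incoming edges and
terminals $t_1,t_2$ without outgoing edges. Every edge carries one symbol
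of a finite field $F$. As in \cite{hr}, $k_{1-i}$, $k_{2-i}$ and
$k_{12-i}$ denote the sizes of the minimum edge cuts separating $t_i$
from $s_1$, from $s_2$, and from both sources, respectively. Throughout,
$j$ denotes the index other than $i$. The union of a cut for $s_i$ and a
cut for $s_j$ is a cut for both, so
\begin{equation}
\label{eq:sub}
k_{12-i}\le k_{i-i}+k_{j-i}.
\end{equation}
We use Menger's theorem in the following form: if every node set that
contains $s$ but not $t$ has at least $m$ outgoing edges, then there are
$m$ edge disjoint paths from $s$ to $t$.

For integer rates, $s_i$ holds a message $X_i\in F^{R_i}$. We represent
it by $R_i$ \emph{input edges} from an auxiliary node $s$ to $s_i$, one
carrying each symbol of $X_i$. The cut values always refer to the
original graph $G$. In a linear code, the signal on each edge of $G$ is a
linear combination of the signals entering its tail. Every signal is
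therefore a linear form in the $R_1+R_2$ message symbols, and we call
signals \emph{independent} if these forms are linearly independent.

The code achieves $(R_1,R_2)$ if, for $i=1,2$, the vector $Z_i$ of
signals entering $t_i$ determines $X_i$. Convex combinations of such
pairs are achieved by timesharing (in the limit, if the weights are
irrational). All rates are nonnegative.

\section{Achievable rate region from the cut values}
\label{sec:region}

The following observation lets one edge serve both terminals.

\begin{lemma}
\label{lem:three}
Let $W_1,W_2$ be subspaces of a vector space, and let $u_1\notin W_1$
and $u_2\notin W_2$ be vectors of that space. Then one of $u_1$, $u_2$,
$u_1+u_2$ lies outside $W_1\cup W_2$.
\end{lemma}

\begin{IEEEproof}
If the first two fail, then $u_1\in W_2$ and $u_2\in W_1$. Thus
$u_1+u_2\equiv u_i\not\equiv0$ modulo $W_i$, for $i=1,2$.
\end{IEEEproof}

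\begin{theorem}
\label{th:main}
Let $\mathcal R$ be the set of rate pairs that satisfy, for $i=1,2$,
\begin{equation}
\label{eq:main}
R_i\le k_{i-i},\qquad R_i+\min(R_j,k_{j-i})\le k_{12-i}.
\end{equation}
Over any finite field, each integer pair in $\mathcal R$ is achieved by
a linear code in which every edge carries zero, a copy of an incoming
signal, or the sum of two incoming signals. The convex hull of
$\mathcal R$ is achieved by timesharing.
\end{theorem}

\begin{IEEEproof}
Fix an integer pair in $\mathcal R$ and put $\rho_i=\min(R_j,k_{j-i})$.

\emph{Step 1: Paths.} For a given $i$, consider $G$ together with all
$R_i$ input edges of $s_i$ and just $\rho_i$ of the input edges of
$s_j$. Take a node set containing $s$ but not $t_i$. According as it
contains neither source, only $s_i$, only $s_j$, or both, the number of
its outgoing edges is at least
\[
R_i+\rho_i,\quad k_{i-i}+\rho_i,\quad R_i+k_{j-i},
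\quad\text{or}\quad k_{12-i}.
\]
Each of these is at least $R_i+\rho_i$, by \eqref{eq:main} and the
definition of $\rho_i$. Menger's theorem gives a family $\mathcal P_i$
of $R_i+\rho_i$ edge disjoint paths from $s$ to $t_i$. The families
$\mathcal P_1$ and $\mathcal P_2$ may overlap.

\emph{Step 2: Coding.} Assign signals to the edges of $G$ in topological
order. The \emph{front} of $\mathcal P_i$ consists of the signal on the
last assigned edge of each of its paths. We keep each of the two fronts
independent. This holds at the start, when the front of $\mathcal P_i$
consists of the message symbols on distinct input edges.

Let $e$ be the next edge. If neither family uses $e$, send zero. If
exactly one does, copy the signal from the preceding edge of that path,
which leaves both fronts unchanged. If both do, let $u_i$ be the signal
preceding $e$ on its path in $\mathcal P_i$, and let $W_i$ be the span of
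the other signals in the front of $\mathcal P_i$. Then $u_i\notin W_i$.
By Lemma \ref{lem:three}, one of $u_1,u_2,u_1+u_2$ is outside
$W_1\cup W_2$. Sending it on $e$ keeps both fronts independent. At the
end, $t_i$ receives $R_i+\rho_i$ independent signals.

\emph{Step 3: Decoding.} Write $Z_i=AX_i+BX_j$. The matrix $B$ has $R_j$
columns. Also, when $X_i=0$, the vector $Z_i=BX_j$ is a linear function
of the $k_{j-i}$ symbols crossing a minimum cut from $s_j$ to $t_i$.
Hence $\rank B\le\rho_i$. Since $A$ has $R_i$ columns, Step 2 gives
\[
R_i+\rho_i\le\rank[A~~B]\le\rank A+\rank B\le R_i+\rho_i.
\]
So $\rank A=R_i$, $\rank B=\rho_i$, and the column spaces of $A$ and $B$
meet only in zero. Thus $Z_i$ determines $AX_i$, and $AX_i$ determines
$X_i$.

Finally, choosing one term in each of the two minima expresses
$\mathcal R$ as a union of four polygons. Each is defined by integer
bounds on $R_1$, $R_2$ and possibly $R_1+R_2$, so its vertices are
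integer pairs. Timesharing among them gives the convex hull.
\end{IEEEproof}

To recover the regions of \cite{hr}, note that \eqref{eq:main} holds for
the index $i$ under either of the following conditions:
\begin{align*}
(\mathrm a_i)\quad & R_i\le k_{i-i}\ \text{ and }\ R_1+R_2\le k_{12-i},\\
(\mathrm b_i)\quad & R_i\le k_{12-i}-k_{j-i}.
\end{align*}
In the second case, $R_i\le k_{i-i}$ follows from \eqref{eq:sub}.

The \emph{base region} of \cite[Thm.~3.1]{hr} is given by
$R_i\le\min(k_{i-1},k_{i-2})$ for $i=1,2$ and
$R_1+R_2\le\min(k_{12-1},k_{12-2})$. It satisfies $(\mathrm a_1)$ and
$(\mathrm a_2)$, so it lies in $\mathcal R$. In this region Step 3 gives
$\rank B=\rho_i=R_j$, so both terminals decode both messages.

\subsection{Low Interference Case}

The next statement is \cite[Thm.~3.4]{hr}, together with its two
extensions in Section III-B of that paper.

\begin{corollary}
\label{cor:low}
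If $k_{1-2}+k_{2-1}\le\min(k_{12-1},k_{12-2})$, the following regions
lie in $\mathcal R$ and hence are achievable.

\noindent\underline{Region 1:}
\[
R_1\le k_{12-1}-k_{2-1},\quad R_2\le k_{12-2}-k_{1-2}.
\]
\underline{Region $2'$:}
\[
R_1\le k_{1-1},\quad R_2\le k_{2-1},\quad R_1+R_2\le k_{12-1}.
\]
\underline{Region $3'$:}
\[
R_1\le k_{1-2},\quad R_2\le k_{2-2},\quad R_1+R_2\le k_{12-2}.
\]
\end{corollary}

\begin{IEEEproof}
Region 1 is $(\mathrm b_1)$ and $(\mathrm b_2)$. Region $2'$ satisfies
$(\mathrm a_1)$, and it satisfies $(\mathrm b_2)$ because
$k_{2-1}\le k_{12-2}-k_{1-2}$. Region $3'$ is symmetric.
\end{IEEEproof}

\subsection{High Interference Case}

The remaining regions, \cite[Thm.~3.5 and Cor.~3.7]{hr}, are stated in
terms of an auxiliary linear code. In that code $H_{in}$ is the transfer
matrix from the outgoing edges of $s_n$ to $t_i$, and
\begin{equation}
\label{eq:ranks}
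\rank H_{in}=k_{n-i},\qquad \rank[H_{i1}~~H_{i2}]=k_{12-i}
\end{equation}
for $i,n\in\{1,2\}$. The matrix $M_n$ is an encoder at $s_n$. In
\cite{hr} it comes from a multicast code at a corner of the base region.
Here it may be arbitrary.

\begin{corollary}
\label{cor:high}
For any transfer matrices satisfying \eqref{eq:ranks} and any encoders
$M_1,M_2$, the following regions lie in $\mathcal R$ and hence are
achievable.

\noindent\underline{Region 2:}
\begin{align*}
R_1&\le k_{1-1},\\
R_2&\le\min(k_{12-1},k_{12-2})-k_{1-2},\\
R_1+R_2&\le\rank[H_{11}~~H_{12}M_2].
\end{align*}
\underline{Region 3:}
\begin{align*}
R_1&\le\min(k_{12-1},k_{12-2})-k_{2-1},\\
R_2&\le k_{2-2},\\
R_1+R_2&\le\rank[H_{21}M_1~~H_{22}].
\end{align*}
This remains true if the two ranks are replaced by their upper bounds
$k_{12-1}$ and $k_{12-2}$, respectively.
\end{corollary}

\begin{IEEEproof}
We have $\rank[H_{11}~~H_{12}M_2]\le\rank[H_{11}~~H_{12}]=k_{12-1}$. So
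Region 2, in either form, satisfies $(\mathrm a_1)$ and $(\mathrm b_2)$.
Region 3 is symmetric.
\end{IEEEproof}

Reference \cite{hr} assumes here that
$k_{1-2}+k_{2-1}\ge\min(k_{12-1},k_{12-2})$, together with
$k_{1-2}\le k_{1-1}$ for Region 2 and $k_{2-1}\le k_{2-2}$ for Region 3.
None of these assumptions is needed. In both interference cases, the
final region of \cite{hr} is a convex hull of regions listed above, so
Theorem \ref{th:main} achieves all of it.

\section{Comparison with existing results}
\label{sec:comparison}

The proof in \cite{hr} first invokes the multi-source multicast theorem
and the Schwartz--Zippel lemma to obtain a code over a large field. It
then adds encoder columns by a Rate Increase Lemma and trades columns by
a Rate Exchange Lemma, checking that both terminals can still decode. A
further lemma bounds the rank in Region 2 from below by cut values. Of
that argument we retain only the dimension count in Step 3, a version of
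which appears in the proof of \cite[Thm.~3.4]{hr}. Steps 1 and 2 are no
longer than a proof of the two-terminal multicast theorem, which is the
starting point of \cite{hr}. The only change from multicast is that
$t_i$ gets $R_i+\rho_i$ paths in place of $R_1+R_2$. With this change
the three lemmas and the division into cases become unnecessary, and the
binary field suffices.

The regions of \cite{hr} also follow from the work of Xu et al.\
\cite{xu12,xu14}. The proof in \cite{xu12} starts from the ranks of a
random network code, diagonalizes the cross channels, and splits each
message into common and private parts. A rank lemma for three randomly
precoded blocks yields fourteen inequalities. These are reduced by
Fourier--Motzkin elimination, and the result is then compared with the
regions of \cite{hr}. That longer route gives a larger region. We do not
reprove it, and we claim no rate pairs beyond it.

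In both earlier approaches the intermediate nodes keep the same
coefficients at all rates, whereas our code depends on the rate pair.
This makes no difference to achievability, but our three steps can also
be carried out with that restriction. Suppose that matrices $H_{in}$
satisfying \eqref{eq:ranks} are prescribed, and fix an integer pair in
$\mathcal R$.

In place of Step 1, choose $R_i$ columns of $H_{ii}$ and $\rho_i$ columns
of $H_{ij}$ that are jointly independent. To do so, extend a column basis
of $H_{ij}$ by $k_{12-i}-k_{j-i}$ columns of $H_{ii}$ to a basis of the
joint column space. If at least $R_i$ columns were added, take a subset
of this basis. Otherwise enlarge the added columns to $R_i$ independent
columns of $H_{ii}$, and complete these to a basis with
$k_{12-i}-R_i\ge\rho_i$ columns of $H_{ij}$. Thus each $t_i$ has its own
pair of encoders $(M_1,M_2)$, with $R_1$ and $R_2$ columns, for which
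$R_i+\rho_i$ marked columns of $[H_{i1}M_1~~H_{i2}M_2]$ are independent.

In place of Step 2, make the two pairs agree one column at a time. Let
$u_1,u_2$ be the two versions of a column of $M_n$. If it is unmarked for
one terminal, adopt the version of the other. Otherwise adopt the vector
given by Lemma \ref{lem:three}, where $W_i$ is the preimage under
$H_{in}$ of the span of the other marked columns at $t_i$. The marked
columns stay independent at both terminals, so Step 3 applies to the
resulting common pair of encoders.

\end{document}
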